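# Joint Alignment Within a Tolerance: Tight Bounds on Queries and Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint alignment with the off-by-one oracle of Mitzenmacher and Tsourakakis. There are $n$ items with unknown labels in $\mathbb Z_k$, and a query returns the difference of two labels, shifted by $\pm1$ with probability $q$. Exact recovery needs $\Omega(n\log n)$ non-adaptive queries. We determine how much is saved if every label need only be within $t$ of the truth, when each item may take part in at most $\Delta$ queries.

Fix $t\ge1$, $k\ge4t+3$ and $0<q\le\frac12$, and let $\Lambda=2\log n/\log\frac1{2q(1-q)}$. Non-adaptive recovery has a sharp threshold at $\Delta=\Lambda^{1/(t+1)}$, above which the optimal number of queries is $\Theta(n+n\log n/\Delta^t)$. For $\Lambda^{1/(t+1)}\ll\Delta\ll\Lambda^{1/t}$ this number is $(c_t+o(1))\,n\Lambda/\Delta^t$, with an explicit constant $c_t$ whose form depends on the parity of $t$. For $2t+2\le k\le4t+2$ our bounds match up to constant factors. In contrast, for every fixed $k\ge4$, two rounds of queries achieve $t=1$ with constant $\Delta$.

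## 1 Introduction

In the joint alignment problem, a set $V$ of $n$ items has an unknown labeling $g:V\to\mathbb Z_k$, which must be learned, up to a global offset, from noisy differences of labels. A typical label is the angle from which an image was taken. Mitzenmacher and Tsourakakis [1] studied an oracle that is never wrong by more than one step, and recovered $g$ exactly from $n^{1+o(1)}$ random queries. They left approximate recovery as an open problem.

Their oracle suggests a strong form of approximate recovery, in which *every* angle must be nearly right. If one item can be compared with all the others, then $n-1$ queries give every label to within one step. The problem therefore depends on how often a single item can be used. We determine this dependence.

**Model.** Let $k$, $0<q\le\frac12$ and an integer $t\ge1$ be constants. As in [1], a pair can be queried once, and the answer is

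$$\tilde f(x,y)=g(x)-g(y)+\eta(x,y)\pmod k.\tag{1}$$

The errors $\eta(x,y)=-\eta(y,x)$ are independent over pairs. Each equals $0$ with probability $1-q$, and $+1$ or $-1$ with probability $q/2$ each.

Write $\|z\|$ for the cyclic distance from $z\in\mathbb Z_k$ to $0$. An output $\hat g$ is *$t$-accurate* if some offset $c\in\mathbb Z_k$ satisfies $\|\hat g(x)-g(x)-c\|\le t$ for all $x$. Every output is $t$-accurate when $k\le2t+1$, so we assume $k\ge2t+2$. The *load* of an algorithm is the maximum degree of its query graph. An algorithm is *non-adaptive* if it chooses all queries before seeing any answer.

> **Problem 1.** Find the least number $Q_t(n,\Delta)$ of queries with which a randomized non-adaptive algorithm of load at most $\Delta$ is $t$-accurate with probability at least $\frac12$, for every $g$. If there is no such algorithm, set $Q_t(n,\Delta)=\infty$.

Logarithms are natural, and *whp* means with probability tending to $1$. Define

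$$\beta=\frac12\log\frac1{2q(1-q)},\qquad \Lambda=\frac{\log n}{\beta},\qquad
c_t=\begin{cases}\displaystyle\inf_{0<a<1}\frac{1-a/2}{(1-a)\,a^{t-1}},&t\text{ even},\\[3mm] \displaystyle\inf_{0<a<1}\frac1{(1-a)\,a^{(t-1)/2}},&t\text{ odd}.\end{cases}$$

Thus $c_1=1$, $c_2=\frac32+\sqrt2$ and $c_3=4$. Our main result is the following.

**Theorem 1.** *Fix $t\ge1$, $k\ge4t+3$, $0<q\le\frac12$ and $0<\epsilon<1$, and let $\Delta=\Delta(n)$. As $n\to\infty$:*

- *(a) If $\Delta^{t+1}\le(1-\epsilon)\Lambda$, then $Q_t(n,\Delta)=\infty$.*
- *(b) If $\Delta^{t+1}\ge(1+\epsilon)\Lambda$, then $Q_t(n,\Delta)=\Theta(n+n\log n/\Delta^t)$.*
- *(c) If $\Delta^{t+1}/\log n\to\infty$ and $\Delta^t/\log n\to0$, then $Q_t(n,\Delta)=(c_t+o(1))\,n\Lambda/\Delta^t$.*
- *(d) If $\Delta^t/\log n\to\infty$, then $Q_t(n,\Delta)=(1+o(1))\,n$.*

*For $2t+2\le k\le4t+2$, the lower bounds, including (a), hold with $\beta$ replaced by $\log\frac2q$. The upper bounds hold with $\beta$ replaced by $\log\frac2{2-q}$.*

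The upper bounds are attained, within any fixed factor $1+\epsilon$, by polynomial time algorithms that succeed whp. The lower bounds make no assumption on the running time.

For example, take $q=\frac12$ and $k\ge7$. Exact recovery needs load $\Omega(\log n)$, whereas recovery within one step becomes possible at load $\sqrt{2\log_2n}$. For $\sqrt{\log n}\ll\Delta\ll\log n$, it takes $(2+o(1))\,n\log_2n/\Delta$ queries.

The restriction to non-adaptive algorithms is necessary.

**Theorem 2.** *For fixed $k\ge4$ and $0<q\le\frac12$, there is a polynomial time algorithm with two rounds of queries and constant load that is $1$-accurate whp.*

**Related work.** Chen and Candès [2] achieve exact recovery with $O(n\log n)$ random queries for a broad class of fixed noise distributions. Larsen, Mitzenmacher and Tsourakakis [3] show that this order is optimal among all non-adaptive algorithms when wrong answers are uniformly distributed. They also ask about approximate solutions. Exact recovery on general graphs is studied in [4].

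Earlier approximate guarantees bound the fraction of wrong labels [5, 6], or bound every coordinate on complete graphs or on random graphs of at least logarithmic degree [7, 8]. Theorem 1 bounds every coordinate at sublogarithmic degree and optimizes over all query graphs. We know of no earlier result of this kind.

Several ideas in the proofs come from earlier work.

- Voting among path sums is from [1]. Voting against a seed set, and proving a lower bound through many independent local ambiguities, appear in [3].
- Our local ambiguities resemble the steep configurations that Benjamini, Yadin and Yehudayoff [9] use to show that random homomorphisms to $\mathbb Z$ have large range at sublogarithmic degree. See also [10].
- The peeling argument in Lemma 1 follows Alon and Kahale [11].
- Lemma 5 bounds the probability that a stationary random walk first hits a set at time $t$. The bound $1/t$ appears in [12, Proposition 1.7], and the spectral representation we use is classical [13, Chapter 3]. Theorem 1 needs the best constant for each $t$.

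## 2 Theoretical Preliminaries

The proofs rely on three known results.

**Theorem 3** (Hoeffding and Chernoff bounds [14, 15]). *Let $X$ be a sum of $N$ independent variables, each confined to an interval of length $w$. For $u\ge0$, each of the events $X\ge\mathbb EX+u$ and $X\le\mathbb EX-u$ has probability at most $e^{-2u^2/(Nw^2)}$. If $X$ is binomial with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.*

**Theorem 4** (Read-2 families [16]). *Let $Y_1,\dots,Y_r$ be indicators of mean $p$. Suppose they are functions of independent variables, each of which affects at most two of them. For $p<\alpha<1$,*

$$\Pr\Big[\sum_iY_i\ge\alpha r\Big]\le e^{-D_{\rm KL}(\alpha\|p)\,r/2},\qquad D_{\rm KL}(\alpha\|p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}.$$

**Theorem 5** (Expanders). *For every even $D\ge36$ and all large $r$, one can construct in polynomial time a $D$-regular graph on $r$ vertices in which every nonempty set $U$*

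1. *sends at least $\frac D2|U|(r-|U|)/r$ edges to its complement, and*
2. *induces a subgraph of average degree at most $D|U|/r+3\sqrt D$.*

Alon [17] constructs such graphs with all nontrivial eigenvalues at most $3\sqrt D$ in absolute value. The two properties are standard consequences of this bound [15, Chapter 9].

To treat all $k$ together, set $\beta_L=\beta_U=\beta$ if $k\ge4t+3$. Otherwise set $\beta_L=\log\frac2q$ and $\beta_U=\log\frac2{2-q}$. Let $\Lambda_L=\log n/\beta_L$ and $\Lambda_U=\log n/\beta_U$. Throughout, $n$ is sufficiently large.

## 3 Proposed Method

**Proof strategy.** Both bounds are governed by the number of paths of length $t+1$ that leave an item.

1. With constant load, we find a large set of *anchors*, all of whose labels are correct whp.
2. We show that slightly more than $\Lambda_U$ paths of length $t+1$, from an item to distinct anchors, locate its label within $t$.
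3. We construct sparse graphs that give every item this many paths.
4. Conversely, we show that almost every item needs nearly $\Lambda_L$ such paths. A spectral inequality turns this requirement into a lower bound on the number of edges.

**Key differences with prior work.** The paths in [1] have length about $\log n/\log\log n$, and their errors are averaged out by a plurality vote. Our paths have length $t+1$. The tolerance absorbs the errors on the first $t$ edges, so only the last edges need a statistical test. That test uses the fact that an error of size two is impossible. We must also design the query graph, since $o(n\log n)$ uniformly random queries leave many items isolated.

**Finding anchors.** The first step must identify which of its labels are correct.

**Lemma 1.** *Let $k\ge4$ and $0<\gamma<1$. There is a constant $D_0$ such that, for every $S\subseteq V$ with $|S|\ge\sqrt n$, a non-adaptive polynomial time procedure* Anchors$(S,\gamma)$ *does the following. It queries pairs inside $S$, with load at most $D_0$, and returns a set $A\subseteq S$ and labels $\tilde g:A\to\mathbb Z_k$. Whp,*

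$$\tilde g-g\text{ is constant on }A,\qquad S\setminus B\subseteq A,\qquad |B|\le\gamma|S|.$$

*Here $B$ is a set determined by the coins of the procedure and the errors on its queries. Given its size, $B$ is a uniformly random subset of $S$.*

*Proof.* Let $\alpha=\min\{\gamma/2,q/100\}$ and $s=\lceil\log_kn\rceil$, and let $D$ be a large even constant. Split $|S|$ positions into blocks of sizes between $s$ and $2s-1$. Put the graph of Theorem 5 on each block. Join consecutive blocks by a $D$-regular bipartite graph with $s$ vertices on each side. Assign the items of $S$ to the positions by a uniformly random bijection, and query all edges.

The load is at most $D_0=3D$. A block has at most $kn^2$ labelings, so we can enumerate them. For large $D$, each bad event below has probability at most $n^{-2}$ per block, so whp none occurs.

*Step 1: label each block.* In a block of size $r$, choose a labeling that matches as many answers as possible exactly. Suppose a function $h$ on the block takes no value on $(1-\alpha)r$ or more items. Apply Theorem 5(1) to its level sets. It follows that $h$ differs at the two ends of at least $\alpha Dr/4$ edges.

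On each such edge, $g+h$ matches the answer with probability at most $\frac14$, and $g$ matches it with probability at least $\frac12$. By Theorem 3, $g+h$ does at least as well as $g$ with probability at most $e^{-\alpha Dr/128}$. Take a union bound over the $k^r$ functions $h$. The chosen labeling then agrees with a shift of $g$ on all but $\alpha r$ items.

*Step 2: align the blocks.* Each of the $Ds$ edges between consecutive blocks gives a vote for their relative shift. Except with probability $3e^{-Ds/200}$, at least $0.45Ds$ of these edges have error $0$, and each of the errors $\pm1$ occurs at most $0.3Ds$ times. At most $4\alpha Ds\le0.02Ds$ edges meet a mislabeled item. Hence the plurality vote is correct.

We obtain a labeling $g_1$ of $S$ that, for a single offset $c$, agrees with $g+c$ on all but an $\alpha$ fraction of each block.

*Step 3: select anchors.* Call a labeling of a block *plausible* if it differs from $g_1$ on at most $\alpha r$ items and its differences are within one of all answers inside the block. Let $A$ consist of the items that get the same label in all plausible labelings of their block, and let $\tilde g$ be that label. Since $g+c$ is plausible, $\tilde g=g+c$ on $A$.

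*Step 4: most items are anchors.* By Theorem 5(2), for large $D$,

$$\text{every nonempty set of at most }3\alpha r\text{ items of a block induces average degree less than }qD/8.\tag{2}$$

Call $v$ *poor* if, for some $j\in\{-1,0,1\}$, fewer than $qD/4$ neighbors $w$ in its block have $\eta(v,w)=j$. This has probability $p\le3e^{-qD/16}$. These events form a read-2 family, and $D_{\rm KL}(\alpha\|p)\to\infty$ with $D$. By Theorem 4, we may assume that each block has fewer than $\alpha r$ poor items.

Within each block, start with the poor items and repeatedly add an item that has more than $qD/8$ neighbors in the current set. If $u=\lceil\alpha r\rceil$ items were added, the resulting set would have at most $2u\le3\alpha r$ items and more than $uqD/8$ edges. This contradicts (2). So the process ends with at most $2\alpha r$ items.

Let $B$ be the union of the final sets, so that $|B|\le\gamma|S|$. For each $j\in\{-1,0,1\}$, every $v\notin B$ has at least $qD/8$ neighbors $w\notin B$ in its block with $\eta(v,w)=j$.

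Now let $g+c+h$ be a plausible labeling of a block, and let $U$ be the set of its items outside $B$ where $h\ne0$. Then $|U|\le2\alpha r$. Take $v\in U$. Since $k\ge4$, no nonzero shift preserves $\{-1,0,1\}$. So some $j$ in this set has $j-h(v)\notin\{-1,0,1\}$.

Plausibility requires $\eta(v,w)-h(v)+h(w)\in\{-1,0,1\}$ for every neighbor $w$ in the block. Thus $h(w)\ne0$ whenever $\eta(v,w)=j$, and $v$ has at least $qD/8$ neighbors in $U$. By (2), $U$ is empty. This proves $S\setminus B\subseteq A$.

Finally, the positions occupied by $B$ depend only on the errors indexed by positions. These errors are independent of the random bijection, so $B$ is uniform given its size. ∎

*Proof of Theorem 2.* In the first round run Anchors$(V,\frac12)$. Whp at least half of the items are anchors. In the second round, pair each remaining item $x$ with a distinct anchor $w$, and query this pair unless its answer is already known. Output $\tilde g$ on the anchors and $\tilde g(w)+\tilde f(x,w)$ on $x$. The output is $1$-accurate whp, and the load is at most $D_0+1$. ∎

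**Voting along short paths.** Let $G_1$ be a graph on $V$, and let $S\subseteq V$. An *$(M,b)$-fan* at $x$ is a subtree of $G_1$ rooted at $x$ with two properties:

- it has at least $M$ leaves, all at depth $t+1$ and all in $S$;
- every node at depth $t$ has at least $b$ children.

---

**Algorithm 1.** Alignment within tolerance $t$

*Input:* a graph $G_1$, a set $S$, a fan at every item, and a constant $\gamma$.

1. Query the edges of $G_1$ and the pairs chosen by Anchors$(S,\gamma)$. A pair that occurs in both is queried once. Compute $A$ and $\tilde g$.
2. For each item $x$, call a leaf $w$ of its fan *usable* if $w\in A$ and the edge from $w$ to its parent was not chosen by Anchors. A usable leaf with path $x=v_0,\dots,v_{t+1}=w$ casts the vote
$$Y_w=\tilde g(w)+\sum_{i=1}^{t+1}\tilde f(v_{i-1},v_i).$$
3. If $k\ge4t+3$, reject every candidate $z\in\mathbb Z_k$ for which
   - (R1) some vote is at distance at least $t+2$ from $z$, or
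   - (R2) all votes are at distance at least $t$ from $z$, and at least half are at distance at least $t+1$.

   Let $\hat g(x)$ be the center of an arc of $2t+1$ consecutive residues that contains all surviving candidates.
4. If $k\le4t+2$, find a node at depth $t$ whose usable children cast a set of votes of the form $\{z-1,z,z+1\}$. Let $\hat g(x)=z$.

If a step cannot be carried out, output an arbitrary label.

---

**Lemma 2.** *Fix $\epsilon>0$. Suppose that $|S|\ge\sqrt n$ and that every item has a $((1+\epsilon)\Lambda_U,b)$-fan, where $b\to\infty$. If $\gamma=\gamma(\epsilon,q)$ is small enough, then Algorithm 1 is $t$-accurate whp.*

*Proof.* Choose $\delta>0$ with $(1-2\delta)(1+\epsilon)\ge1+\epsilon/2$. Consider a fan with $M$ leaves and $N\le M/b$ nodes at depth $t$. The probability that $|B|\le\gamma|S|$ and at least $\delta M$ leaves lie in $B$ is at most $2^M\gamma^{\delta M}$. For small $\gamma$ this is at most $n^{-2}$. Also, at most $D_0N\le\delta M$ last edges of the fan are chosen by Anchors. Hence whp every fan has

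$$M'\ge(1-2\delta)M\ge(1+\epsilon/2)\Lambda_U$$

usable leaves.

Condition on the coins of Anchors and the errors on its queries, such that this event and the conclusion of Lemma 1 hold. After shifting $g$, we may assume $\tilde g=g$ on $A$. Fix $x$, and condition also on the errors in the first $t$ levels of its fan. A usable leaf $w$ with parent $u$ votes for $g(x)+Z_w$, where

$$Z_w=\xi_u+\eta(u,w)$$

and $\xi_u$ is a fixed integer with $|\xi_u|\le t$. The $M'$ errors $\eta(u,w)$ are still independent, with their original distribution. It suffices to show that $\|\hat g(x)-g(x)\|>t$ has probability $o(1/n)$.

*Case $k\ge4t+3$.* We first show that the required arc exists. Suppose two survivors are at distance at least $2t+1$. By (R1), every vote is within $t+1$ of both. By the triangle inequality, every vote is then at distance at least $t$ from both, and at distance $t+1$ from at least one. So (R2) rejects one of them, a contradiction.

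Now fix a vote $Y$. Every survivor equals $Y+i$ for an integer $i$ with $|i|\le t+1$. Two indices that differ by $2t+1$ or $2t+2$ would give cyclic distance at least $2t+1$, because $k\ge4t+3$. So the survivors lie in an arc of $2t+1$ residues, and the output is within $t$ of $g(x)$ whenever $g(x)$ survives.

Rule (R1) never rejects $g(x)$. For (R2), put $\tau=\sqrt{2(1-q)/q}>1$ and define

$$\psi(z)=\begin{cases}0,&|z|\le t-1,\\ 1/\tau,&|z|=t,\\ \tau,&|z|=t+1.\end{cases}$$

If (R2) rejects $g(x)$, then $\prod_w\psi(Z_w)\ge1$. When $|\xi_u|=t$,

$$\mathbb E\,\psi(Z_w)=\frac{1-q}\tau+\frac{q\tau}2=\sqrt{2q(1-q)}=e^{-\beta}.$$

When $|\xi_u|<t$, the expectation is at most $q/\tau\le e^{-\beta}$. By Markov's inequality, $g(x)$ is rejected with probability at most $e^{-\beta M'}\le n^{-1-\epsilon/2}$.

*Case $2t+2\le k\le4t+2$.* If all three errors occur among the usable children of $u$, their votes form the set $\{z-1,z,z+1\}$ with $z=g(x)+\xi_u$. Since $k\ge4$, this set determines $z$, and $z$ is within $t$ of $g(x)$.

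A node with $b_u$ usable children misses one of the three errors with probability at most $3(1-q/2)^{b_u}$. All nodes do so with probability at most $3^Ne^{-\beta_UM'}$. Since $N=o(M')$, this is at most $n^{-1-\epsilon/2+o(1)}$. ∎

**Constructing the query graph.** The next lemma reduces the construction to a small graph whose paths may share endpoints. Write $v(F)$ and $e(F)$ for the numbers of vertices and edges of a graph $F$.

**Lemma 3.** *Let $F$ be a graph with $(\log n)^{O(1)}$ vertices and maximum degree at most $\Delta'$, and let $T$ be a set of its vertices. Suppose every vertex starts a family of at least $M\ge1$ simple paths of length $t+1$ that end in $T$. Suppose also that each initial segment of length $t$ occurring in a family extends to at least $b$ of its paths.*

*Then one can construct in polynomial time a graph $G_1$ on $V$, a set $S$, and an $(M,b)$-fan at every item, such that $G_1$ has maximum degree at most $\Delta'+1$ and*

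$$e(G_1)\le(1+o(1))\,n\,\frac{e(F)}{v(F)},\qquad |S|=(1-o(1))\,n\,\frac{|T|}{v(F)}.$$

*Proof.* Let $2^\nu$ be the least power of two exceeding $(e(F)+1)^{2t+1}$. Greedily give each edge a vector $\phi(e)\in\mathbb F_2^\nu$ that is not a sum of at most $2t+1$ earlier vectors, counting the empty sum. Then no nonempty set of at most $2t+2$ edges has sum zero.

Form a graph on $V(F)\times\mathbb F_2^\nu$ by joining $(u,z)$ to $(v,z+\phi(uv))$ for every edge $uv$ and every $z$. This lift has the same degrees as $F$. Distinct simple paths of length at most $t+1$ from a vertex $v$ have distinct edge sets, and hence distinct sums. Their lifts from $(v,z)$ therefore end at distinct vertices. So the family at $v$ lifts to an $(M,b)$-fan with leaves in $T\times\mathbb F_2^\nu$.

The lift has $(\log n)^{O(1)}$ vertices. Pack as many disjoint copies of it as possible into $V$, and let $S$ be the union of the copies of $T\times\mathbb F_2^\nu$. Assign each of the $(\log n)^{O(1)}$ leftover items to a different copy, and join it to all neighbors of one vertex of that copy. The item inherits the fan of that vertex. This adds $(\log n)^{O(1)}$ edges and raises each existing degree by at most one. ∎

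*Proof of the upper bounds in Theorem 1.* We may assume $\Delta\le\log^2n$, since the bound in (d) for $\Delta=\lfloor\log^2n\rfloor$ covers all larger loads. In every case $\Delta\to\infty$. Let $\Delta'=\Delta-D_0-1$, which leaves room for Anchors and for Lemma 3. By Lemmas 2 and 3, it remains to choose $F$ and $T$.

Given a graph $K$ of maximum degree at most $\Delta'$ and an integer $d\le\Delta'$, define $F(K,d)$ as follows. Take $d$ disjoint copies of $K$, whose vertices we call *hubs*. For each vertex $v$ of $K$, add $\Delta'-\deg_K(v)$ *light* vertices, each adjacent to all $d$ copies of $v$. Every hub has degree $\Delta'$. If $n_K$ is the number of light vertices, then

$$\frac{e(F)}{v(F)}\le d\Big(1+\frac{e(K)}{n_K}\Big).\tag{3}$$

Fix $0<a<1$ and let $\ell=\lfloor a\Delta'\rfloor$. Choose $K$ and a number $\rho$ according to the parity of $t$.

| | $K$ | $\rho$ | limit of $1+e(K)/n_K$ |
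|---|---|---|---|
| $t$ even | clique $K_{\ell+1}$ | $a^{t-1}$ | $(1-a/2)/(1-a)$ |
| $t$ odd | complete bipartite graph $K_{\ell,\Delta'}$ | $a^{(t-1)/2}$ | $1/(1-a)$ |

In both cases light vertices are attached only to vertices of degree $\ell$ in $K$. Each such vertex starts $(1-o(1))\rho\Delta^{t-1}$ simple paths of length $t-1$ in $K$.

Let $T=V(F)$, and use all simple paths of length $t+1$ whose interior vertices are hubs. The last step always has at least $\Delta'-t$ choices. A light vertex starts at least $(1-o(1))d\rho\Delta^t$ of these paths, and a hub starts at least $(1-o(1))a^t\Delta^{t+1}$. Take

$$d=\Big\lceil\frac{(1+2\epsilon)\Lambda_U}{\rho\,\Delta^t}\Big\rceil.$$

Suppose $\Delta^{t+1}\ge C'\Lambda_U$, where $C'=C'(a,t,\epsilon)$ is large. Then $d\le\Delta'$, and every vertex starts at least $(1+\epsilon)\Lambda_U$ paths. By (3), Algorithm 1 succeeds whp with at most

$$(1+o(1))\,nd\Big(1+\frac{e(K)}{n_K}\Big)+O(n)\tag{4}$$

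queries.

*Part (c).* Here $d\to\infty$, so the rounding and the $O(n)$ term are negligible. Optimizing (4) over $a$ and letting $\epsilon\to0$ gives $(c_t+o(1))\,n\Lambda_U/\Delta^t$.

*Part (b).* If $\Delta^{t+1}\ge C'\Lambda_U$, use (4) with $a=\frac12$. Otherwise take $F=K_{\Delta'+1}$ and $T=V(F)$. Every vertex starts at least $(\Delta'-t)^{t+1}\ge(1+\epsilon/2)\Lambda_U$ paths, so Lemma 2 applies with $\epsilon/2$. The number of queries is at most $n\Delta/2=O(n\log n/\Delta^t)$.

*Part (d).* Let $\ell=\lceil(2\Lambda_U)^{1/t}\rceil+t=o(\Delta)$ and $F=F(K_{\ell+1},1)$. Let $T$ be the set of hubs, and use the simple paths in which every vertex after the first is a hub. Each vertex starts at least $(\ell-t)^t\ge2\Lambda_U$ of them, with at least $\ell-t$ choices for the last step. By (3), $G_1$ has at most $(1+o(1))n$ edges. Since $\sqrt n\le|S|=o(n)$, Anchors applies and adds only $o(n)$ queries. ∎

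**The lower bound.** Let $g$ be uniformly random, and fix the coins of the algorithm. Its query graph is then a fixed graph $G$ with $m$ edges. It suffices to bound the probability of success for each such $G$. We first show how to combine independent local ambiguities.

**Claim 1.** *Let $\mathcal X\subseteq V$. For each $x\in\mathcal X$, let $E_x$ be a set of edges of $G$, and let $\mathcal H_x$ be a nonempty family of functions $V\to\mathbb Z_k$. Suppose that*

- *the sets $E_x$ are disjoint;*
- *every $h\in\mathcal H_x$ vanishes on $\mathcal X\setminus\{x\}$ and takes equal values at the two ends of every edge outside $E_x$.*

*Let $\theta_x$ be the least probability of missing $h(x)$ by more than $t$, when the labeling $h$ is uniform in $\mathcal H_x$ and the answers on $E_x$ are observed. Then the algorithm is $t$-accurate with probability at most $k\prod_{x\in\mathcal X}(1-\theta_x)$.*

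*Proof.* Generate the uniform labeling as $g=g_0+\sum_xh_x$, where $g_0$ is uniform, $h_x$ is uniform in $\mathcal H_x$, and all are independent. Reveal $g_0$ and subtract its differences from the answers. Given the resulting answers, the $h_x$ are independent, and the posterior of $h_x$ depends only on the answers on $E_x$.

Let $\pi_x$ be the largest posterior probability that an arc of $2t+1$ residues contains $h_x(x)$. For a fixed offset, the conditional probability of success is at most $\prod_x\pi_x$. The $\pi_x$ are independent, with means $1-\theta_x$. A union bound over the $k$ offsets gives the claim. ∎

Let $e_i(x)$ be the number of edges between the items at distance $i-1$ from $x$ and those at distance $i$. Define

$$\kappa(x)=\beta_L\,e_{t+1}(x)+\log\frac2q\,\sum_{i=1}^te_i(x).$$

For fixed $0<\epsilon<1$, call $x$ *$\epsilon$-weak* if $\kappa(x)\le(1-\epsilon)\log n$.

**Lemma 4.** *Suppose $G$ has maximum degree at most $\Delta\le\log^2n$, and at least $n^{1-\epsilon/2}$ items are $\epsilon$-weak. Then the algorithm is $t$-accurate with probability at most $\exp(-n^{\epsilon/3})$.*

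*Proof.* A ball of radius $2t+1$ contains $n^{o(1)}$ items. So we can greedily choose a set $\mathcal X$ of at least $n^{1-\epsilon/2-o(1)}$ weak items at pairwise distance at least $2t+2$. Let $E_x$ consist of the edges counted by $e_1(x),\dots,e_{t+1}(x)$.

The functions below depend only on the distance from $x$ and vanish beyond distance $t$. They therefore satisfy the hypotheses of Claim 1, and it suffices to prove $\theta_x\ge n^{-1+\epsilon-o(1)}$. Orient the edges of $E_x$ away from $x$.

*Case $k\ge4t+3$.* Let $\mathcal H_x=\{0,h\}$, where

$$h(v)=\max\{2t+1-2\operatorname{dist}(x,v),\,0\}.$$

No residue is within $t$ of both $0$ and $h(x)=2t+1$. Hence $\theta_x\ge\frac12\sum_y\min\{P_0(y),P_h(y)\}$, where $P_0$ and $P_h$ are the two distributions of the answers on $E_x$.

Across an edge in the first $t$ levels, $h$ drops by $2$. The answer $1$ on such an edge has probability $q/2$ under both labelings. Across each of the $M=e_{t+1}(x)$ last edges, $h$ drops by $1$. There the answers $0$ and $1$ have probabilities $1-q$ and $q/2$ under $P_0$, and the reverse under $P_h$.

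Consider the patterns with answer $1$ throughout the first $t$ levels, answer $1$ on exactly $\lfloor M/2\rfloor$ last edges, and answer $0$ on the other last edges. There are at least $2^M/(M+1)$ of them, so

$$\theta_x\ge\frac12\Big(\frac q2\Big)^{\sum_{i\le t}e_i(x)}\,\frac{2^M}{M+1}\,(1-q)^{\lfloor M/2\rfloor}\Big(\frac q2\Big)^{\lceil M/2\rceil}\ge\frac{\sqrt{q/2}}{2(M+1)}\,e^{-\kappa(x)}.$$

A weak item has $M=O(\log n)$, which gives the required bound.

*Case $2t+2\le k\le4t+2$.* Let $\mathcal H_x$ consist of the functions

$$h_j(v)=\operatorname{sign}(j)\max\{|j|-\operatorname{dist}(x,v),\,0\},\qquad |j|\le t+1.$$

Each changes by at most one across an edge. So, under each of them, all answers on $E_x$ are zero with probability at least $(q/2)^{|E_x|}=e^{-\kappa(x)}$. The values $h_j(x)=j$ cover at least $2t+2$ residues, and every estimate misses one of them by more than $t$. Thus $\theta_x\ge e^{-\kappa(x)}/(2t+3)$. ∎

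In a sparse graph most items have small degree, so most of their paths must run through items of large degree. Those items have to divide their edges between the small-degree items and one another. The next lemma determines the best division.

**Lemma 5.** *Let $G$ be a graph with $m$ edges, let $H$ be a set of its vertices, and let $X_0,X_1,\dots$ be simple random walk on $G$. For every $t\ge1$,*

$$\Phi:=\sum_{x\notin H}\deg(x)\Pr\nolimits_x[X_1,\dots,X_t\in H]\le\frac m{c_t}.$$

*Proof.* Delete every component of $G$ that is contained in $H$. This preserves $\Phi$ and does not increase $m$. Let $P$ be the transition matrix restricted to $H$. It is self-adjoint for the inner product $\langle f,f'\rangle=\sum_{v\in H}\deg(v)f(v)f'(v)$. The walk leaves $H$ almost surely, so all eigenvalues of $P$ lie in $(-1,1)$.

Expanding the all-ones vector $\mathbf1$ in eigenvectors gives a finitely supported nonnegative measure $\sigma$ on $(-1,1)$ with $\langle\mathbf1,P^i\mathbf1\rangle=\int\lambda^i\,d\sigma$ for all $i\ge0$.

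Let $y=(I-P)\mathbf1$. Then $y\ge0$, and $\deg(v)y(v)$ is the number of neighbors of $v$ outside $H$. Therefore

$$\Phi=\langle y,P^{t-1}\mathbf1\rangle=\int(1-\lambda)\lambda^{t-1}\,d\sigma.$$

Counting the edges that meet $H$ gives

$$m\ge\langle\mathbf1,\mathbf1\rangle-\tfrac12\langle\mathbf1,P\mathbf1\rangle=\int\Big(1-\frac\lambda2\Big)\,d\sigma.\tag{5}$$

Suppose $t$ is even. Then $c_t(1-\lambda)\lambda^{t-1}\le1-\lambda/2$ on $(-1,1)$. For $\lambda>0$ this is the definition of $c_t$, and for $\lambda\le0$ the left side is nonpositive. Integrating proves the lemma.

Suppose $t$ is odd. Negative eigenvalues now contribute positively, and we also use that $P$ has nonnegative entries. The definition of $c_t$, with $a=\lambda^2$, gives $c_t(1-\lambda^2)\lambda^{t-1}\le1$. Hence $c_t\Phi\le\int(1+\lambda)^{-1}d\sigma$. Moreover,

$$1-\frac\lambda2-\frac1{1+\lambda}=\frac{\lambda(1-\lambda)}{2(1+\lambda)}=\frac12\sum_{i\text{ odd}}(1-\lambda)^2\lambda^i.$$

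The integral of the right side is $\frac12\sum_{i\text{ odd}}\langle y,P^iy\rangle\ge0$. Together with (5), this gives $c_t\Phi\le m$. ∎

*Proof of the lower bounds in Theorem 1.* Suppose the probability of success on $G$ is bounded away from zero.

First apply Claim 1 with one item from each component of $G$. Take $E_x=\emptyset$, and let $\mathcal H_x$ consist of the $k$ functions that are constant on the component of $x$ and zero elsewhere. Then $\theta_x\ge1/k$. So $G$ has $O(1)$ components, and $m\ge n-O(1)$. This proves the lower bound in (d), and the one in (b) when $\Delta>\log^2n$.

Now let $\Delta\le\log^2n$. By Lemma 4, for every fixed $\epsilon$ only $o(n)$ items are $\epsilon$-weak. Let $W_i(x)$ be the number of walks of length $i$ from $x$. Then $e_i(x)\le W_i(x)\le\deg(x)\Delta^{i-1}$. With $C=t\log\frac2q$, this gives

$$\kappa(x)\le\beta_LW_{t+1}(x)+C\deg(x)\Delta^{t-1}\le\deg(x)\big(\beta_L\Delta^t+C\Delta^{t-1}\big).\tag{6}$$

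*Part (a).* If $\Delta^{t+1}\le(1-\epsilon)\Lambda_L$, then (6) gives $\kappa(x)\le(1-\epsilon+o(1))\log n$ for every $x$. All items are $(\epsilon/2)$-weak, a contradiction.

*Part (b).* By (6), every item that is not $\frac12$-weak has degree $\Omega(\log n/\Delta^t)$. Hence $m=\Omega(n\log n/\Delta^t)$.

*Part (c).* We may assume $m\le c_tn\Lambda_L/\Delta^t$, which is $o(n\Delta)$. Then the set $H=\{v:\deg(v)>\epsilon\Delta\}$ has $o(n)$ items. For every non-isolated $x$,

$$W_{t+1}(x)=\deg(x)\,\mathbb E_x\Big[\prod_{i=1}^t\deg(X_i)\Big]\le\deg(x)\,\Delta^t\big(\Pr\nolimits_x[X_1,\dots,X_t\in H]+\epsilon\big).$$

Sum the first inequality of (6) over $x\notin H$ and apply Lemma 5. All but $o(n)$ items lie outside $H$ and are not $\epsilon$-weak, so

$$(1-\epsilon-o(1))\,n\log n\le\beta_L\,m\Delta^t\Big(\frac1{c_t}+2\epsilon\Big)+2Cm\Delta^{t-1}.$$

Since $\Delta\to\infty$ and $\epsilon$ is arbitrary, $m\ge(c_t-o(1))\,n\Lambda_L/\Delta^t$. ∎

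**Other noise distributions.** The savings in Theorem 1 require that some errors be impossible. In the general noise model of [1], suppose every error in $\mathbb Z_k$ has probability at least a constant $p>0$. Then, for $k\ge2t+2$, non-adaptive $t$-accurate recovery needs $\Omega(n\log n)$ queries at any load.

This follows from the independent-set argument of [3]. If $m\le n\log n/(8\log\frac1p)$, then at least half of the items have degree at most $\log n/(2\log\frac1p)$. They contain an independent set $\mathcal X$ of size $\Omega(n/\log n)$. Let $E_x$ be the set of edges at $x$, and let $\mathcal H_x$ consist of the $k$ functions that vanish outside $x$. Under each of them, all answers on $E_x$ are zero with probability at least $n^{-1/2}$. So $\theta_x\ge n^{-1/2}/k$, and by Claim 1 the probability of success tends to zero.

The same argument, with $t=0$, $p=q/2$ and $\mathcal H_x=\{0,\mathbf1_x\}$, shows that exact recovery in model (1) needs $\Omega(n\log n)$ non-adaptive queries.

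## 4 Conclusion

For the off-by-one oracle, we determined up to constant factors the load and the number of non-adaptive queries needed to recover every label within a fixed tolerance $t$. Above the load threshold, each unit of tolerance divides the number of queries by the load, until that number becomes linear. For $k\ge4t+3$, the threshold is sharp, and so are the leading constants in parts (c) and (d) of Theorem 1.

Three questions remain open. The first is to find the sharp constants for $2t+2\le k\le4t+2$. The second is to find the leading constant when $\Delta^{t+1}$ or $\Delta^t$ is of order exactly $\log n$. The third is to find the smallest load, as a function of $q$ and $k$, at which an adaptive algorithm can be $1$-accurate.

## References

[1] M. Mitzenmacher and C. E. Tsourakakis. Joint alignment from pairwise differences with a noisy oracle. WAW 2018; arXiv:2003.06076.

[2] Y. Chen and E. J. Candès. The projected power method: an efficient algorithm for joint alignment from pairwise differences. arXiv:1609.05820.

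[3] K. G. Larsen, M. Mitzenmacher and C. E. Tsourakakis. Optimal learning of joint alignments with a faulty oracle. arXiv:1909.09912.

[4] Y. Chen, C. Suh and A. J. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369.

[5] C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. arXiv:1911.01018.

[6] S.-Y. Yun and A. Proutiere. Community detection via random and adaptive sampling. arXiv:1402.3072.

[7] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. arXiv:1703.06605.

[8] A. d'Aspremont, M. Cucuringu and H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. arXiv:1906.02746.

[9] I. Benjamini, A. Yadin and A. Yehudayoff. Random graph-homomorphisms and logarithmic degree. *Electronic Journal of Probability* 12, 2007.

[10] R. Peled, W. Samotij and A. Yehudayoff. Lipschitz functions on expanders are typically flat. *Combinatorics, Probability and Computing* 22, 2013.

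[11] N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing* 26, 1997.

[12] J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.

[13] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[15] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[16] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47, 2015.

[17] N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.
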